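# Distributed Average Tracking for Double-integrator Agents without Communication or Initialization: A Necessary and Sufficient Sensing Condition for Time-invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sensors double-integrator agents need in order to track the average of their input signals exactly, from all initial conditions and without communication. Each agent measures, without noise, fixed linear combinations of the positions. The controllers are time-invariant, finite-dimensional and possibly discontinuous, with solutions in the sense of Filippov. Their filter states must be ultimately bounded, and their use of absolute positions is subject to a continuity assumption. In this class, tracking is possible if and only if some agent has an absolute position measurement and, for every partition of the agents into $k$ groups, at least $k-1$ independent relative positions are each measured in two different groups. When this condition holds, a controller without velocity measurements tracks all signals with known bounds on their values, velocities and accelerations. When it fails, no controller in the class can average even constant signals, and giving every agent all velocities does not help. In particular, for three or more agents, neither a directed ring nor the sum of the relative positions to the neighbors provides enough information.

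## 1 INTRODUCTION

In distributed average tracking, each agent of a network holds a time-varying input signal, and all agents must converge to the mean of these signals using local information. The problem arises in sensor fusion, distributed estimation and formation control [2].

Linear algorithms are exact for constant signals [3] and for signals with a known model [4]. Discontinuous algorithms are exact for general signals with bounded derivatives [5]. They can be made independent of initialization [6], also at arbitrary order [7], and global convergence of the algorithm in [7] was recently proved in [8]. The algorithms in [6]–[8] are estimators that exchange variables over an undirected graph.

For physical agents, one would like to replace this exchange by sensing. The double-integrator controller of [9] uses relative positions and relative velocities, and it needs correct initialization. Ghapani, Ren, Chen and Song [1] asked how far such requirements can be reduced. Their first algorithm measures no velocity but needs communication and correct initialization. Their second is meant to need neither. In it, each agent senses its own state and the sum of its positions relative to its neighbors. The same sensors are used in [10].

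However, applying the signum function to such sums can make the consensus value drift [11], and Section 5 shows that the second algorithm of [1] does not track the average. All these results concern particular control laws. They leave open whether a failure is caused by the law or by the sensors, and which sensors suffice.

This paper answers both questions for arbitrary linear position sensors. The controller class, defined in Section 2, consists of time-invariant, finite-dimensional Filippov controllers with ultimately bounded filter states and a continuity property in absolute positions. The deciding quantity is the number of relative positions that different agents measure *in common*. Section 3 constructs a velocity free controller whenever enough measurements are shared. Section 4, the main part of the paper, proves that otherwise every controller in the class fails, whatever its filter dimension. Hence velocity measurements never affect solvability in this class. Section 5 derives the answer for all directed sensing graphs and shows that the smallest possible number of position measurements is $2n-1$.

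Several tools are borrowed. The construction uses matroid intersection [13], Levant's differentiator [14], hierarchical sliding modes [15], nested saturations [16], and a Lyapunov function of the type used for the twisting controller [17]. The impossibility proof uses degree theory [18], [19], an exchange and dimension argument from the theory of message spaces [20], and the differencing idea behind the Darmois–Skitovich theorem [21].

*Notations:* The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\mathbf 1\in\mathbb R^n$ is the all-ones vector, and $e_i$ is the $i$th unit vector. For $c\in\mathbb R^n$ and $x=(x_1,\dots,x_n)\in\mathbb R^{np}$, put $c\cdot x=\sum_jc_jx_j\in\mathbb R^p$. The function $\operatorname{sat}_G$ clips a real number to $[-G,G]$. The unit point mass at $x$ is $\delta_x$, and $*$ denotes convolution.

## 2 Problem Statement

Consider $n\ge2$ agents and their input signals in $\mathbb R^p$,

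$$\dot x_i=v_i,\quad \dot v_i=u_i,\qquad \dot r_i=v_i^r,\quad \dot v_i^r=a_i^r. \tag{1}$$

As in [1], agent $i$ knows $r_i$, $v_i^r$ and $a_i^r$. Write $\bar r=\frac1n\sum_ir_i$.

The position sensors of agent $i$ are described by a subspace $Y_i\subseteq\mathbb R^n$. Its measurement $y_i$ lists $c\cdot x$ for $c$ in a basis of $Y_i$. Its *relative* measurements correspond to $W_i=Y_i\cap\mathbf 1^\perp$. The agent is an *anchor* if $Y_i\ne W_i$, for example if it measures $x_i$.

A *controller* has the form

$$(u_i,\dot z_i)=F_i(y_i,v,z_i,r_i,v_i^r,a_i^r),\qquad z_i\in\mathbb R^{q_i}, \tag{2}$$

where $F_i$ is Borel measurable and locally bounded, and $q_i\ge0$ is arbitrary. No agent has access to the input or the filter state of another agent. We let $F_i$ depend on the whole velocity vector $v$, which strengthens the impossibility result. The controller is *velocity free* if no $F_i$ depends on $v$. Solutions are Filippov solutions [12] in the state $(x,v,z,r,v^r)$.

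Put $\zeta_i=(z_i,r_i)$, regard $F_i$ as a function of $x$ through $y_i$, and let

$$H_i=\{h\in\mathbb R^{np}: c\cdot h=0\text{ for all }c\in W_i\}$$

be the space of displacements that the relative sensors of agent $i$ cannot see.

**Assumption 2.1.** For each $i$ there is a matrix $E_i$ such that

$$F_i(x+h,v,\zeta_i+E_ih,v_i^r,a_i^r)-F_i(x,v,\zeta_i,v_i^r,a_i^r)\to0$$

as $h\to0$ in $H_i$, uniformly on bounded sets.

This holds automatically for agents that are not anchors. For an anchor measuring $x_i$, it allows continuous feedback of $x_i$ and terms such as $\operatorname{sgn}(x_i-r_i)$ or $\operatorname{sgn}(x_i-z_i)$. It excludes switching at a fixed place, as in $\operatorname{sgn}(x_i)$.

A controller *solves the tracking problem* for a class of inputs if there is a constant $K$ with the following property. For every input in the class and every initial value of $(x,v,z)$, all solutions exist for all $t\ge0$ and satisfy

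$$x_i-\bar r\to0,\qquad v_i-\dot{\bar r}\to0,\qquad \limsup_{t\to\infty}\|z\|<K. \tag{3}$$

For a partition $\mathcal P$ of the agents into nonempty groups, let $S(\mathcal P)$ be the sum of the subspaces $W_i\cap W_j$ over all $i,j$ in different groups. The *sharing condition* is

$$\dim S(\mathcal P)\ge|\mathcal P|-1\quad\text{for every partition }\mathcal P. \tag{4}$$

**Theorem 2.2.** *For controllers (2) satisfying Assumption 2.1, the following are equivalent.*

1. *There is an anchor and (4) holds.*
2. *For every $b>0$, some velocity free controller solves the tracking problem for all inputs with $\|r\|,\|v^r\|,\|a^r\|\le b$.*
3. *Some controller solves the tracking problem for all constant inputs in some nonempty open subset of $\mathbb R^{np}$.*

Clearly 2 implies 3. The other two implications are Theorems 3.3 and 4.1.

## 3 Velocity free distributed average tracking in the presence of shared measurements

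We first express (4) in a form suited to design.

**Lemma 3.1.** *Condition (4) holds if and only if there are a tree on $\{1,\dots,n\}$ with edges $\{i_l,j_l\}$ and linearly independent vectors $c_l\in W_{i_l}\cap W_{j_l}$, $l=1,\dots,n-1$.*

*Proof:* Such a tree has at least $|\mathcal P|-1$ edges between groups, which gives (4).

Conversely, let $\mathcal E$ consist of the pairs $(\{i,j\},c)$ with $i\ne j$ and $c$ in a fixed basis of $W_i\cap W_j$. Let $\mathrm{rk}_1$ be the graphic rank of the first entries and $\mathrm{rk}_2$ the linear rank of the second entries. By the matroid intersection theorem [13], the largest set independent for both has size

$$\min_{U\subseteq\mathcal E}\,[\mathrm{rk}_1(U)+\mathrm{rk}_2(\mathcal E\setminus U)].$$

If the edges of $U$ divide the agents into $k$ connected components, then $\mathrm{rk}_1(U)=n-k$. All pairs joining different components lie outside $U$, so (4) gives $\mathrm{rk}_2(\mathcal E\setminus U)\ge k-1$. The minimum is therefore at least $n-1$. ∎

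The controller acts on each coordinate separately, so take $p=1$ in this section. Let $D=[d_{il}]$ be an incidence matrix of the tree, let $C$ have rows $c_l^T$, and put $s=Cx$. Both ends of edge $l$ measure $s_l$, although $s_l$ need not involve their own positions. Let agent 1 be an anchor, measuring $s_0=c_0\cdot x$ with $\mathbf 1^Tc_0=1$.

The kernel of $C$ is spanned by $\mathbf 1$, and $D$ is injective with range $\mathbf 1^\perp$. Hence $CD$ is invertible. Put $Q=(CD)^{-1}-\lambda I$, and let $Q_l$ be its principal submatrix with indices $l,\dots,n-1$. Choose $0<\lambda\le1/(4n\|C\|)$ so that every $Q_l$ is invertible. This excludes only finitely many values. The top left entry of $Q_l^{-1}$ is

$$\alpha_l=\det Q_{l+1}/\det Q_l\ne0,\qquad \det Q_n:=1.$$

For $0<\tau<1$ and $G=4b+1$, define

$$\varepsilon_l=\tau^l,\qquad \gamma_l=\tau^{-n(n-l)},$$

$$\Gamma_\gamma(s,w)=\frac{\gamma s}{\sqrt{\gamma|s|+w^2/2}},\qquad \phi(y,w)=\operatorname{sat}_{3G}\big(w+\operatorname{sat}_G(y+w)\big),$$

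with $\Gamma_\gamma(0,0)=0$. For each $l$ with $d_{il}\ne0$, and also for $(i,l)=(1,0)$, agent $i$ runs the filter

$$\dot\xi_{il}=\hat v_{il}+k_1|s_l-\xi_{il}|^{1/2}\operatorname{sgn}(s_l-\xi_{il}),\qquad \dot{\hat v}_{il}=k_2\operatorname{sgn}(s_l-\xi_{il}). \tag{5}$$

It also runs

$$\dot\upsilon_i=\beta\operatorname{sgn}(w_i),\qquad w_i=\sum_{l=1}^{n-1}d_{il}\Big[\lambda\hat v_{il}-\frac{\varepsilon_l}{\alpha_l}\Gamma_{\gamma_l}(s_l,\hat v_{il})\Big]-\upsilon_i. \tag{6}$$

The control law is

$$u_i=g_i-\sum_{l=1}^{n-1}d_{il}\frac{\gamma_l}{\alpha_l}\operatorname{sgn}(s_l)+\beta\operatorname{sgn}(w_i), \tag{7}$$

where $g_i=a_i^r+2v_i^r+r_i$ for $i\ne1$, and $g_1=a_1^r+2v_1^r+r_1-n\phi(s_0,\hat v_{10})$.

The analysis rests on a scalar lemma.

**Lemma 3.2.** *Let $\gamma>0$ and $0<\varepsilon\le1$, and let the scalar function $s(t)$ have a locally Lipschitz derivative. Then $\Gamma(t)=\Gamma_\gamma(s,\dot s)$ is locally Lipschitz, and $|\dot\Gamma|\le3\gamma+|\ddot s|$ almost everywhere. Suppose also that, almost everywhere,*

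$$\ddot s=-\gamma\sigma-\varepsilon\dot\Gamma+d,\qquad |\sigma|\le1,\quad \sigma s=|s|,\quad |d|\le\varepsilon\gamma/24.$$

*Then $s\equiv0$ after a finite time.*

*Proof:* Dividing $s$ by $\gamma$, assume $\gamma=1$. Put $E=|s|+\dot s^2/2$. Where $E>0$,

$$\dot\Gamma=\frac{\dot s}{\sqrt E}\Big[1-\frac{s}{2E}(\operatorname{sgn}s+\ddot s)\Big].$$

The bound follows from $|\dot s|\le\sqrt{2E}$ and $|s|\le E$. Since $\Gamma^2\le|s|$, the function $\Gamma$ is continuous and vanishes where $E=0$. This proves the first claim.

Let $q=\dot s+\varepsilon\Gamma$, so that $\dot q=-\sigma+d$. Put

$$V_0=|s|+q^2/2,\qquad V=V_0^{3/2}-\frac\varepsilon2sq.$$

Then $\frac14V_0^{3/2}\le V\le2V_0^{3/2}$ and $E\le|s|+q^2+\Gamma^2\le2V_0$. In particular, $\frac32V_0^{1/2}|\Gamma|\ge|s|$. Since $\frac d{dt}|s|=\sigma\dot s$ almost everywhere,

$$\begin{aligned}\dot V&=\tfrac32V_0^{1/2}(-\varepsilon|\Gamma|+qd)-\tfrac\varepsilon2\big(q^2-\varepsilon\Gamma q-|s|+sd\big)\\&\le-\tfrac\varepsilon2(|s|+q^2)+\tfrac\varepsilon4(|s|+q^2)+3|d|V_0\le-\tfrac\varepsilon8V_0.\end{aligned}$$

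Thus $\dot V\le-\frac\varepsilon8(V/2)^{2/3}$, so $V$ reaches zero in finite time and stays there. ∎

**Theorem 3.3.** *Suppose that there is an anchor and that (4) holds. Choose $\tau$ sufficiently small, then $\beta$ sufficiently large, and then $k_1,k_2$ as in the proof. The velocity free controller (5)–(7) satisfies Assumption 2.1 and solves the tracking problem for all inputs with $\|r\|,\|v^r\|,\|a^r\|\le b$. The control inputs are bounded, and the agents agree after a finite time.*

*Proof:* Assumption 2.1 holds if $E_1h$ shifts $\xi_{10}$ by $c_0\cdot h$ and $E_i=0$ for $i\ne1$. The closed loop has at most linear growth, so its solutions are complete. Its discontinuous terms have constant coefficients. Hence a Filippov solution satisfies the equations with one selection in $[-1,1]$ for each distinct signum term, used in all occurrences of that term. Denote the selection for $\operatorname{sgn}(s_l)$ by $\sigma_l$. We proceed in three steps.

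*Step 1: the filters converge.* By (7), $\|u\|\le\beta+b_1$, where $b_1$ does not depend on $\beta,k_1,k_2$. This bounds $\ddot s_0,\dots,\ddot s_{n-1}$. For any given bound on $|\ddot s_l|$, there are $k_1,k_2$ for which every solution of (5) satisfies $(\xi_{il},\hat v_{il})=(s_l,\dot s_l)$ after a finite time [14]. Choose such gains.

Require $\tau\le\lambda\min_l|\alpha_l|$. Once (5) has converged, Lemma 3.2 gives

$$|\dot w_i+\dot\upsilon_i|\le2n\lambda\|C\|(\beta+b_1)+3\lambda\sum_l\gamma_l\le\beta/2+b_2,$$

with $b_2$ independent of $\beta$. For $\beta>2b_2$, every $w_i$ reaches zero in finite time and stays there.

*Step 2: the agents agree.* From then on, the last term in (7) equals the derivative of the sum in (6). Put $\varphi_l=\gamma_l\sigma_l+\varepsilon_l\frac d{dt}\Gamma_{\gamma_l}(s_l,\dot s_l)$. Then

$$u=g+\lambda D\ddot s-D\,(\varphi_l/\alpha_l)_l,\qquad Q\ddot s=(CD)^{-1}Cg-(\varphi_l/\alpha_l)_l. \tag{8}$$

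Suppose that $s_1,\dots,s_{l-1}$ already vanish identically. Solving rows $l,\dots,n-1$ of the second equation gives $\ddot s_l=-\varphi_l+d$, with

$$|d|\le\kappa\Big(1+\sum_{j>l}|\varphi_j|\Big),\qquad \|\ddot s\|\le\kappa\Big(1+\sum_{j\ge l}|\varphi_j|\Big).$$

Here $\kappa$ depends only on $C,D,\lambda,b$. By Lemma 3.2, $|\varphi_j|\le4\gamma_j+\varepsilon_j\|\ddot s\|$. If $n\kappa\tau\le1/2$, it follows that $\|\ddot s\|\le8n\kappa\gamma_l$.

The choice of gains gives $1\le\tau\varepsilon_l\gamma_l$. For $j>l$ it also gives $\gamma_j\le\tau\varepsilon_l\gamma_l$ and $\varepsilon_j\le\tau\varepsilon_l$. Therefore

$$|d|\le\kappa(4n+8n^2\kappa)\,\tau\,\varepsilon_l\gamma_l\le\varepsilon_l\gamma_l/24$$

for small $\tau$. Lemma 3.2 shows that $s_l\equiv0$ after a finite time. By induction, eventually $s\equiv0$, that is, $x=\bar x\mathbf 1$.

*Step 3: the common position tracks the average.* Since $\mathbf 1^TD=0$, averaging the first equation in (8) gives

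$$\ddot{\bar x}=\psi-\phi(\bar x,\dot{\bar x}),\qquad \psi=\ddot{\bar r}+2\dot{\bar r}+\bar r,\qquad|\psi|\le G-1.$$

While $|\dot{\bar x}|>2G$, this speed decreases at rate at least one. So eventually $|\dot{\bar x}|\le2G$, and the outer saturation stays inactive. Then

$$\tfrac d{dt}(\bar x+\dot{\bar x})=\psi-\operatorname{sat}_G(\bar x+\dot{\bar x}),$$

so eventually the inner saturation stays inactive too. Afterwards $e=\bar x-\bar r$ satisfies $\ddot e+2\dot e+e=0$. All filter states then vanish except $\xi_{10}=\bar x$ and $\hat v_{10}=\dot{\bar x}$. Thus (3) holds with $K=b+1$. ∎

**Remark 3.4.** If two agents switched on their private velocity estimates, their selections could differ during sliding and produce a net force. Filter (6) avoids this by applying the damping as the derivative of a function that vanishes at agreement. Compared with the first algorithm of [1], neither communication nor initialization is needed, but there must be an anchor and the inputs must be bounded. The gains are conservative and are computed from the whole sensing structure.

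## 4 Impossibility of distributed average tracking in the absence of enough shared measurements

**Theorem 4.1.** *Suppose that a controller (2) satisfying Assumption 2.1 solves the tracking problem for all constant inputs in a nonempty open set. Then there is an anchor and (4) holds.*

The proof studies the equilibria of a slightly smoothed closed loop. At such an equilibrium, the small position errors determine all inputs. We show that the sums of the inputs over the groups of a partition are already determined, up to finitely many choices, by the shared measurements. A dimension count then gives (4).

After shifting and scaling the variables, assume that the open set contains $\{\|r\|\le2\}$. Set $a^r=0$, and let $\mathcal F(x,v,\zeta)$ be the Filippov set of $F=(F_1,\dots,F_n)$ at $v^r=0$. An equilibrium is a constant solution, so (3) implies

$$0\in\mathcal F(x,0,\zeta),\ \ \|r\|\le2\quad\Longrightarrow\quad x=\mathbf 1\otimes\bar r,\ \ \|z\|<K. \tag{9}$$

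Let $X=\{x\in\mathbb R^{np}:\sum_ix_i=0\}$, and let $M$ be the orthogonal projection onto $X$. Put $Ex=(E_ix)_i$, and choose $\rho_0>0$ with $\rho_0\|E\|\le1$. Define

$$\Omega_i=\{\zeta_i:\|z_i\|<K,\ \|r_i\|<1\},\qquad \Omega=\{x\in X:\|x\|<\rho_0\}\times\prod_i\Omega_i.$$

Convolve the function $(x,v,\zeta,v^r)\mapsto F(x,v,\zeta+Ex,v^r,0)$ with a smooth probability density supported in the ball of radius $\eta$, and then set $v=v^r=0$. Call the result $f(x,\zeta)$. Its $i$th block depends only on $(x,\zeta_i)$. On the bounded region used below, $\|f\|\le\bar f$, and Assumption 2.1 gives

$$\|f_i(x+h,\zeta_i)-f_i(x,\zeta_i)\|\le\varpi(\|h\|),\qquad h\in H_i. \tag{10}$$

Here $\bar f$ and the nondecreasing function $\varpi$ are independent of $\eta$, and $\varpi(0^+)=0$. For a finite signed measure $\mu$ on $\mathbb R^{np}$, write

$$f_i^\mu(\zeta_i)=\int f_i(x,\zeta_i)\,\mu(dx),\qquad f_i^x=f_i^{\delta_x}.$$

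Throughout, $\eta$ is sufficiently small. The symbol $o(1)$ refers to $\eta\to0$ and is uniform in the points and measures involved.

We use the following consequence of the definition of the Filippov set. Take averages of $F$ against absolutely continuous probability measures whose supports shrink to a point. Then every limit of these averages belongs to the Filippov set at that point. Together with (9), this shows that all zeros of $f$ in $\overline\Omega$ satisfy

$$\|x\|\le\epsilon,\qquad\text{where }0<\epsilon=o(1). \tag{11}$$

**Lemma 4.2.** *For every $\tau>0$ there is $\rho=\rho(\tau)\in(0,1]$ with the following property. Let $\eta\le\rho$, and let $\mu,\kappa_1,\dots,\kappa_n$ be probability measures supported within distance $\rho$ of the origin. If $\zeta_i\in\overline\Omega_i$ and*

$$\|(f_i^\mu*\kappa_i)(\zeta_i)\|\le\rho\quad\text{for all }i, \tag{12}$$

*then $\|\sum_ir_i\|\le\tau$ and $\|z\|<K$. If $\zeta'$ also satisfies (12), with the same $\mu$ and possibly other kernels $\kappa_i'$, then $\|r-r'\|\le2\tau$.*

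*Proof:* If the first claim failed along a sequence $\rho\to0$, a limit point $\zeta$ would satisfy $0\in\mathcal F(0,0,\zeta)$, with $\|\sum_ir_i\|\ge\tau$ or $\|z\|=K$. This contradicts (9).

For the second claim, replace $(\zeta_i,\kappa_i)$ by $(\zeta_i',\kappa_i')$ for a single $i$. Condition (12) still holds, and subtracting the two sums gives $\|r_i-r_i'\|\le2\tau$. ∎

We next show that equilibria exist in a topologically stable way. All degrees are taken with respect to the value zero. The degree of an upper semicontinuous map with compact convex values is the Brouwer degree of any sufficiently close continuous graph approximation, and it is invariant under homotopies without boundary zeros [19]. We also use the reduction property: a map $(a,a')\mapsto(G(a,a'),a')$ has the degree of $G(\cdot,0)$.

**Lemma 4.3.** *The map $(x,\zeta)\mapsto(f(x,\zeta),Mr)$ has degree $\pm1$ on $\Omega$.*

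*Proof:* Fix $r=0$ and consider the closed loop in $\xi=(x,v,z)$. By (3), all its solutions are complete and eventually remain in one bounded open set $O$. Solution sets on finite intervals are compact and vary upper semicontinuously with the right-hand side [12, §§7–8]. Hence, for each compact set of initial states, there is a time $T$ with the following property. For all sufficiently close smooth approximations $G$ of the closed loop, the orbits from that set are uniformly bounded on $[0,T]$ and visit $O$ during $[1,T]$.

Applied repeatedly to $\overline O$, this gives an open ball $U$ containing all forward orbits of $G$ from $O$. Applied to $\overline U$, it shows that the flow satisfies $\phi_t(\overline U)\subset U$ for all $t\ge T$. Thus $\partial U$ contains no equilibrium or periodic point. The maps $(\xi-\phi_t(\xi))/t$, $0\le t\le T$, then form a homotopy from $-G$ to $(I-\phi_T)/T$ without boundary zeros. The latter map has degree one.

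Reduction removes the component $\dot x=v$. A second application shows that $(\mathcal F(x,0,\zeta),r)$ has degree $\pm1$ around its zero set. By (9), $r=Mr+(I-M)x$ wherever $0\in\mathcal F$. So the last component can be deformed linearly into $Mr+(I-M)x$ without changing the zeros. Reduction in $(I-M)x$ gives degree $\pm1$ for $(\mathcal F(x,0,\zeta),Mr)$ on $\Omega$.

Finally, replace $\zeta$ by $\zeta+tEx$ inside $\mathcal F$, $0\le t\le1$. The zeros do not change, since (9) forces $x=0$. The resulting map is approximated by $(f,Mr)$. ∎

Let $P$ be the compact set of $x$-components of the zeros of $f$ in $\overline\Omega$. By (11) and Lemma 4.2, the $r$-components of the zeros over one point of $P$ lie within $o(1)$ of each other and of $X$. The zero set is compact, so the same is true over a small neighborhood of each point. A partition of unity therefore gives a continuous map $R:X\to X$ such that

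$$\|R(x)-r\|=o(1)\quad\text{at every zero }(x,z,r)\text{ of }f\text{ in }\overline\Omega. \tag{13}$$

If $x\in P$, any zero of $f_i^x$ in $\overline\Omega_i$ extends to a zero of $f$. If also $\|R(x)\|\le1/2$, then (13) and Lemma 4.2 exclude zeros on $\partial\Omega_i$. Hence we can define

$$\Phi=\{x\in P:\ \|R(x)\|\le1/2,\ \deg(f_i^x,\Omega_i)\ne0\text{ for all }i\}.$$

This set is compact because the degrees are locally constant.

**Lemma 4.4.** *The set $\Phi$ is nonempty, and every continuous $T:\Phi\to X$ with $\|T-R\|\le1/8$ has a zero.*

*Proof:* Suppose that some such $T$ has no zero, which includes the case $\Phi=\emptyset$. Extend $T-R$ continuously to $X$ with the same bound. By smoothing and Sard's theorem, we may assume that $T$ is smooth, has zero as a regular value, satisfies $\|T-R\|\le1/4$, and still has no zero on $\Phi$.

At a zero of $(f,(1-t)Mr+tT(x))$, (13) gives $\|r\|\le1/4+o(1)$. Also $\|x\|\le\epsilon$ and $\|z\|<K$. Thus there are no boundary zeros, and $(f,T)$ has degree $\pm1$ by Lemma 4.3.

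The zeros of $(f,T)$ lie over finitely many points $x\in P$ with $T(x)=0$. Each such point contributes $\pm\prod_i\deg(f_i^x,\Omega_i)$. It satisfies $\|R(x)\|\le1/4$ and lies outside $\Phi$, so this product vanishes. This is a contradiction. ∎

The next lemma lets us interpolate between equilibria. It is essential that its constants do not depend on $\eta$.

**Lemma 4.5.** *There are an integer $N$ and a number $\omega\in(0,1)$, independent of $\eta$, such that $\Phi$ is a union of $N$ classes with the following property. Let $x,x'$ be in one class, and let*

$$\mu=(1-a)\big[(1-t)\delta_x+t\delta_{x'}\big]+a\nu,$$

*where $t\in[0,1]$, $a\in[0,\omega]$, and $\nu$ is a probability measure on the ball of radius $\omega$ in $\mathbb R^{np}$. Then every $f_i^\mu$ has a zero in $\Omega_i$.*

*Proof:* Take $\rho=\rho(1/16)$ and fix smooth probability densities $\kappa_i$ supported in the ball of radius $\rho$. The functions $g_i^\mu=f_i^\mu*\kappa_i$ are bounded and Lipschitz on $\overline\Omega_i$, uniformly in $\eta$ and $\mu$. By the Arzelà–Ascoli theorem, $\Phi$ splits into a bounded number $N$ of classes within which $\|g_i^x-g_i^{x'}\|\le\rho/2$ on $\overline\Omega_i$ for all $i$. Take $\omega<\min\{\rho,\rho/(4\bar f)\}$. Then $\|g_i^\mu-g_i^x\|\le\rho$.

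Let $\zeta^0$ be a zero of $f^x$. By (13), $\|r^0\|\le5/8$. Consider the three linear homotopies

$$f_i^x\longrightarrow g_i^x\longrightarrow g_i^\mu\longrightarrow f_i^\mu.$$

A zero $\zeta_i\in\overline\Omega_i$ during either of the first two, combined with $\zeta_j^0$ for $j\ne i$, satisfies (12) for the measure $\delta_x$. The kernel of agent $i$ is a convex combination of $\delta_0$ and $\kappa_i$, and the other kernels are $\delta_0$. Lemma 4.2 gives $\|r_i\|\le3/4$ and $\|z_i\|<K$, so the zero is interior. Consequently every $g_j^\mu$ has nonzero degree and a zero $\zeta_j^1$ with $\|r_j^1\|\le3/4$.

A zero during the third homotopy, combined with $\zeta_j^1$ for $j\ne i$, satisfies (12) for the measure $\mu$. Hence $\|r_i\|\le7/8$ and $\|z_i\|<K$. So $f_i^\mu$ also has nonzero degree. ∎

Now fix a partition $\mathcal P$. Let $s(x)$ list $c\cdot x$ for $c$ in a basis of $S(\mathcal P)$, and define the group sums

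$$\theta_A(x)=\sum_{i\in A}R_i(x),\qquad \theta=(\theta_A)_{A\in\mathcal P}.$$

**Lemma 4.6.** *If $x,x'\in\Phi$ are in one class and $s(x)=s(x')$, then $\|\theta(x)-\theta(x')\|=o(1)$.*

*Proof:* Fix a group $A$. We first construct a signed measure that looks like a move from $x$ to $x'$ to the agents in $A$ and is almost invisible to the others.

Let $\pi_j$ be the uniform probability measure on the ball of radius $\sqrt\epsilon$ in $H_j$. With the product denoting convolution, put

$$\chi=(\delta_{x'}-\delta_x)*\prod_{j\notin A}(\delta_0-\pi_j).$$

For $j\notin A$, the factor $\delta_0-\pi_j$ and (10) give $f_j^\chi=o(1)$.

Now let $i\in A$ and $h=x'-x$. In the expansion of $\chi$, each term other than $\delta_{x'}-\delta_x$ has the form $\pm\mu*(\delta_h-\delta_0)*\pi_j$, with $j\notin A$ and $\mu$ a probability measure. Since $s(h)=0$ and $(W_i\cap W_j)^\perp=W_i^\perp+W_j^\perp$, we can write

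$$h=h'+h'',\qquad h'\in H_i,\quad h''\in H_j,\quad \|h'\|,\|h''\|=O(\epsilon).$$

By (10), replacing $h$ with $h''$ changes the integral of $f_i$ by $o(1)$. The measure $(\delta_{h''}-\delta_0)*\pi_j$ has total variation $O(\sqrt\epsilon)$, because it compares two uniform distributions on balls of radius $\sqrt\epsilon$ whose centers are $O(\epsilon)$ apart. Thus

$$f_i^\chi=f_i^{x'}-f_i^x+o(1)\quad(i\in A),\qquad f_j^\chi=o(1)\quad(j\notin A). \tag{14}$$

Collecting positive and negative terms gives $\chi=m(\nu'-\nu)$, where $m=2^{n-|A|}$ and $\nu,\nu'$ are probability measures supported within $o(1)$ of the origin.

We next move from $x$ to $x'$ in small steps. Fix $\tau>0$. Choose an integer $J$, independent of $\eta$, with

$$\frac m{J+m}\le\min\Big\{\omega,\frac{\rho(\tau)}{2\bar f}\Big\}.$$

For $l=0,\dots,J$, define the probability measures

$$\mu_l=\frac{(J-l)\delta_x+l\delta_{x'}+m\nu}{J+m},\qquad \mu_l'=\mu_l+\frac\chi{J+m}.$$

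By Lemma 4.5, $f^{\mu_l}$ has a zero $\zeta^l$. Form a new point by taking $\zeta_i^{l+1}$ for $i\in A$ and $\zeta_j^l$ for $j\notin A$. By (14), the value of $f^{\mu_l'}$ at this point is $o(1)$. Applying Lemma 4.2 to this point and to $\zeta^l$, and subtracting, gives

$$\sum_{i\in A}(r_i^{l+1}-r_i^l)=o(1),\qquad 0\le l<J.$$

Finally, $\|f^{\mu_0}-f^x\|\le\rho(\tau)$. Lemma 4.2 and (13) therefore give $\|r^0-R(x)\|\le2\tau+o(1)$, and likewise $\|r^J-R(x')\|\le2\tau+o(1)$. Summing over $l$,

$$\|\theta_A(x)-\theta_A(x')\|\le4n\tau+(J+1)\,o(1).$$

Let $\eta\to0$ and then $\tau\to0$. ∎

*Proof of Theorem 4.1:* Without an anchor, a common translation of all positions maps solutions to solutions for the same input. This contradicts (3).

Suppose that a partition into $k$ groups has $d=\dim S(\mathcal P)\le k-2$. The map $s$ takes values in $\mathbb R^{pd}$, while $\theta$ takes values in the space $\Theta$ of $k$-tuples with sum zero. This space has dimension $p(k-1)>pd$.

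By Lemma 4.6, for each $a\in s(\Phi)$ the set $\theta(\Phi\cap s^{-1}(a))$ lies in a union $U_a$ of at most $N$ open balls of radius $o(1)$. Since $N$ is fixed, the connected components of $U_a$ have diameter $o(1)$. By compactness, $a$ has an open neighborhood $O_a$ with $\theta(\Phi\cap s^{-1}(O_a))\subset U_a$.

The compact set $s(\Phi)\subset\mathbb R^{pd}$ has a finite open cover that refines $\{O_a\}$ and has multiplicity at most $pd+1$. Pull this cover back to $\Phi$. Split each member according to the component of the corresponding $U_a$ that contains $\theta(x)$. We obtain a finite open cover of $\Phi$, of multiplicity at most $pd+1$, on each member of which $\theta$ varies by $o(1)$.

Choose one value of $\theta$ on each member, and combine these values with a subordinate partition of unity. The result is a continuous map $\tilde\theta:\Phi\to\Theta$ with $\|\tilde\theta-\theta\|=o(1)$. Its image lies in finitely many simplices of dimension at most $pd$, so it misses some $\theta^*\in\Theta$ with $\|\theta^*\|\le\eta$. Define

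$$T_i(x)=R_i(x)+\frac{\tilde\theta_A(x)-\theta_A(x)-\theta_A^*}{|A|},\qquad i\in A.$$

Then $T$ maps $\Phi$ continuously into $X$, and $\|T-R\|=o(1)$. Its vector of group sums is $\tilde\theta-\theta^*$, which never vanishes. This contradicts Lemma 4.4. ∎

**Remark 4.7.** If there is only one anchor, say agent 1, Theorem 4.1 holds without Assumption 2.1. Take $E=0$, and define $H_1$ using $Y_1$ in place of $W_1$. Then (10) holds with $\varpi=0$. The spaces $H_1+H_j$ are unchanged because $Y_1\cap W_j=W_1\cap W_j$, so the proof applies as written.

## 5 Examples

In this section, solvability refers to the equivalent statements of Theorem 2.2, and hence to the controller class of Section 2. We first consider the sensors of the second algorithm in [1].

**Corollary 5.1.** *Let $n\ge3$, and let $L$ be the Laplacian of a connected undirected graph or of a strongly connected weighted directed graph. If agent $i$ measures only $x_i$, $\sum_jl_{ij}x_j$ and velocities, the tracking problem is not solvable.*

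*Proof:* The space $W_i$ is spanned by row $i$ of $L$. The left null vector of $L$ is unique up to scaling and has no zero entry. Thus no two rows are parallel, and $W_i\cap W_j=\{0\}$ for all $i\ne j$. ∎

Theorem 4.2 of [1] can also be refuted directly. In the notation of that paper, take constant inputs and $x=v=\upsilon=0$. Its gain condition permits the selections $\operatorname{sgn}(w_i)=-\kappa r_i/\gamma$, which make both $u_i$ and $\dot\upsilon_i$ vanish. The agents can therefore stay at the origin whatever the average is. The proof in [1] passes from $w_i\to0$ to $\operatorname{sgn}(w_i)\to0$, which fails during sliding. Corollary 5.1 shows that no redesign within our class can repair the result with the same sensors.

In the second case, agent $i$ measures $x_j-x_i$ separately for each neighbor $j$ in a directed graph. Let $V_i$ consist of $i$ and these neighbors, and assume that one agent also measures its own position.

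**Corollary 5.2.** *The tracking problem is solvable if and only if there are two trees on $\{1,\dots,n\}$, with edges $\{i_l,j_l\}$ and $\{a_l,b_l\}$, such that $a_l,b_l\in V_{i_l}\cap V_{j_l}$ for every $l$.*

*Proof:* The space $W_i\cap W_j$ has a basis of vectors $e_a-e_b$ with $a,b\in V_i\cap V_j$. A set of $n-1$ such differences is independent exactly when it forms a tree. Apply the proof of Lemma 3.1 with these bases. ∎

This gives the following cases.

- Every connected undirected graph is solvable, since both trees can be the same spanning tree.
- The directed ring $V_i=\{i,i+1\}$, $n\ge3$, is not solvable, although it is strongly connected and balanced.
- The ring $V_i=\{i,i+1,i+2\}$, $n\ge5$, is solvable, although no two agents sense each other. Agents $i$ and $i+1$ share $x_{i+1}-x_{i+2}$.
- Let $V_1=\{1,2\}$, $V_2=\{1,2,3\}$, $V_3=\{2,3,4\}$, $V_4=\{3,4,5\}$ and $V_5=\{1,2,5\}$. The graph is strongly connected, and the pairs that share a measurement connect all agents. But no shared measurement involves $x_5$, so the problem is not solvable. Thus (4) cannot be replaced by these connectivity properties.

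Finally, we count position measurements.

**Corollary 5.3.** *The minimum of $\sum_i\dim Y_i$ over all solvable sensing structures is $2n-1$.*

*Proof:* By Lemma 3.1, $\dim W_i$ is at least the degree of $i$ in a tree. These degrees sum to $2(n-1)$, and an anchor adds one dimension. An undirected tree with one anchor attains the bound. ∎

## 6 CONCLUSIONS

Exact distributed average tracking without communication or initialization has been characterized for double integrators with linear position sensors. For time-invariant, finite-dimensional Filippov controllers with ultimately bounded filter states that satisfy Assumption 2.1, it requires exactly an anchor and the sharing condition (4). Velocity measurements are never needed, and they cannot replace a missing shared position measurement. The impossibility result does not cover explicit time dependence, unbounded gains, hybrid controllers or prescribed initial filter states. The construction assumes that shared measurements are exact. Whether Assumption 2.1 can be removed when there are several anchors remains open.
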